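# A Half-Dimension Theorem for Equilibrium Prices at Almost Every Endowment

Claude

*Autonomous unpublished manuscript*

## Abstract

Let an economy have $\ell\ge2$ goods and $m\ge2$ consumers whose preferences are complete, transitive and locally nonsatiated. By a covering argument for nested convex functions, it is shown that, for almost every endowment, the set of normalized equilibrium prices has Hausdorff dimension at most $\min\{m-1,(\ell-1)/2\}$. No convexity, continuity or smoothness is assumed. For every $\ell$ and $m$ the bound is best possible, even for exchange economies with continuously differentiable quasi-concave utilities.

## 1. Introduction

Consider an economy with $\ell\ge2$ goods and $m\ge2$ consumers. Consumer $i$ has an endowment $\omega_i\in\mathbb R^\ell$ and a complete, transitive, locally nonsatiated preference $\succeq_i$ on a set $X_i\subset\mathbb R^\ell$. There may be finitely many firms, with arbitrary production sets $Y_t$ and shares $\theta_{it}\ge0$, $\sum_i\theta_{it}=1$.

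A point $p$ of the unit simplex $\Delta$ is an *equilibrium price* if there are profit-maximizing $y_t\in Y_t$, and bundles $x_i$ optimal subject to $p\cdot x_i\le p\cdot\omega_i+\sum_t\theta_{it}\,p\cdot y_t$, with $\sum x_i\le\sum\omega_i+\sum y_t$. Let $E(\omega)$ be the set of these prices, and put
$$d=\min\{m-1,\ (\ell-1)/2\}.$$

**Theorem 1.**

(a) *For almost every $\omega\in\mathbb R^{\ell m}$, the Hausdorff dimension of $E(\omega)$ is at most $d$. If there are no firms and every $X_i\subset\mathbb R^\ell_+$, the same holds for the upper box dimension.*

(b) *For every $\ell,m\ge2$ there is an exchange economy, with nondecreasing, quasi-concave, locally nonsatiated $C^1$ utilities on $\mathbb R^\ell_+$, in which $E(\omega)$ has Hausdorff dimension at least $d$ for all $\omega$ in a nonempty open set.*

The proof also counts approximate equilibria. For exchange economies with convex preferences, this bounds the mean number of simplexes that are completely labeled by bounded demands (Section 6).

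Eaves [9] showed that a nondegenerate piecewise linear self-map of a polytope has an odd number of fixed points, and closed by pointing toward general continuous maps. For economies with smooth demand, Debreu [6] and Dierker [7] obtained a finite, odd number of equilibria at almost every endowment. Later finiteness and local uniqueness theorems replace smoothness by other kinds of regularity (see [4], [11], [14], [15]).

Without regularity, Mas-Colell [13] showed that any nonempty compact set interior to $\Delta$ is the equilibrium set of some economy. Perturbation alone need not help, since a continuous map can have fibers of full dimension over an open set of values [2]. Theorem 1 determines how large the dimension can be at a typical endowment when one assumes only that agents optimize. We know of no earlier dimension bound in this generality.

Our approach differs from these in that it never differentiates demand. It uses only the fact that each consumer's expenditure functions are concave and totally ordered.

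Several of the tools are borrowed. Half the dimension is Dudley's exponent for approximating one convex body [8]. The counting of caps and their polars follows [1] and [3], and centered sections come from Caffarelli [5]. Averaging over wealth was suggested by Hildenbrand [12], and the induction on scales resembles Guth's [10]. The new step is to treat several nested families at once, by staggering their scales until they act in independent directions.

## 2. Covering Principle

Fix $k\ge1$, $m\ge2$ and $M\ge1$, and let $B$ be the unit ball of $\mathbb R^k$. In Sections 2 and 4, $c$ and $C$ are positive constants depending only on $k$ and $m$, and $R$ is any number sufficiently large in terms of $k$ and $m$.

A *body* is a compact convex set, symmetric about $0$, with nonempty interior in the space at hand. Two bodies are *comparable* if each lies in $C$ times the other. By John's theorem, a body has a linear image between $B$ and $\sqrt k\,B$. We use three consequences.

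* For the polar body $K^\circ$, we have $c\le \operatorname{vol}K\cdot\operatorname{vol}K^\circ\le C$.
* A family of mutually comparable bodies splits into $C$ classes, within which each body lies in twice any other.
* If $K'\subset CK$ and $\operatorname{vol}K\le2\operatorname{vol}K'$, then $K$ and $K'$ are comparable. (Normalize $K'$ and take the convex hull of $K'/C$ with a point of $K$.) We call this the *volume test*.

For a convex function $f$ on $\mathbb R^k$, put
$$Df(p,v)=f(p+v)+f(p-v)-2f(p),\qquad S(p,f,h)=\{v:Df(p,v)\le h\}.$$
The set $S(p,f,h)$ is convex and symmetric, and $S(p,f,\lambda h)\subset\lambda S(p,f,h)$ for $\lambda\ge1$. If the affine function $a$ supports $f$ at $p$, then $0\le f-a\le h$ on $p+S(p,f,h)$.

A *chain* is a family of convex $M$-Lipschitz functions on $\mathbb R^k$, with $|f(0)|\le M$, that is totally ordered by pointwise inequality. For $p\in B$ and $f$ in a chain, define
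$$K_0(p,f)=B\cap S(p,f,1),\qquad K_{n+1}(p,f)=R^{-1/2}K_n(p,f)\cap S(p,f,R^{-n-1}).$$
Then $B/(2M)\subset K_0\subset B$, and
$$R^{-1}K_n\subset K_{n+1}\subset R^{-1/2}K_n. \tag{1}$$

A set of pairs $(p,f)$ from one chain is *coherent at level $n$*, with *frame* $(q,K)$, if its members satisfy
$$K/2\subset K_n(p,f)\subset2K,\qquad p\in q+K/16,$$
and their values $f(q)$ lie in an interval of length $R^{-n}$. Here $q$ is a point and $K$ is a body. Subsets of coherent sets are coherent. Empty sets are always discarded.

**Lemma 1.** *For such a set there is an affine function $a$ with $|f-a|\le6R^{-n}$ on $q+K/4$ for every member.*

*Proof.* Put $h=R^{-n}$. Since $q+K/4\subset p+K_n(p,f)$, each member has an affine $a_f$ with $0\le f-a_f\le h$ on $q+K/4$. If $f\le f'$, then $a_{f'}-a_f$ is at least $-h$ on this set and at most $2h$ at its center. By symmetry it is at most $5h$ on the set. Take any one $a_f$ for $a$. ∎

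Now let $\mathcal F_1,\dots,\mathcal F_m$ be chains. A *cell of level* $(n_1,\dots,n_m)$ is a set of tuples $(p,f_1,\dots,f_m)$ such that, for each $i$, the pairs $(p,f_i)$ are coherent at level $n_i$ with a given frame $(q_i,K^i)$. Its *weight* is $1/\operatorname{vol}(\bigcap_iK^i)$.

**Covering Principle.** *For every $\eta>0$ there are $R$ and $C_0$, depending only on $k,m,M,\eta$, with the following property. For every $N\ge0$, the set $B\times\mathcal F_1\times\dots\times\mathcal F_m$ is a finite union of cells with all $n_i\ge N$ and with total weight at most $C_0R^{N(k+m+\eta)}$.*

The principle is applied in the next section and proved in Section 4.

## 3. The Upper Bound and Proof

Put $k=\ell-1$. Identify the affine hull $H$ of $\Delta$ isometrically with $\mathbb R^k$, with the barycenter at the origin, so that $\Delta\subset B$. Products such as $p\cdot z$ are still taken in $\mathbb R^\ell$. Write $r=\sum\omega_i$. For $x\in X_i$ let
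$$U_i(x)=\{x'\in X_i:x'\succeq_ix\}-\sum_t\theta_{it}Y_t+\mathbb R^\ell_+ .$$
For fixed $i$ these sets are nested.

Fix $M\ge1$, and let $\Omega=\{\omega:|\omega_i|\le M\text{ for all }i\}$. Let $E_\varepsilon(\omega)$ consist of those $p\in\Delta$ for which there are $x_i\in X_i$ and $z_i\in U_i(x_i)$ with $|z_i|\le M$, $\sum z_i=r$, and
$$p\cdot z\ge p\cdot\omega_i-\varepsilon\quad\text{whenever }z\in U_i(x_i),\ |z|\le M.$$

Every equilibrium price lies in $E_0(\omega)$ once $M$ is large. Indeed, by local nonsatiation, any $x'\succeq_ix_i$ costs at least the income of consumer $i$. One takes $z_i=x_i-\sum_t\theta_{it}y_t$ and adds the unused goods to $z_1$.

Let $N_\delta(E)$ be the least number of balls of radius $\delta$ that cover $E$. Theorem 1(a) will follow from the next estimate, in which $\int^*$ denotes the upper integral.

**Theorem 2.** *For every $\eta>0$ there is a constant $C_1$, depending only on $\ell,m,M,\eta$, such that for $0<\delta\le1$,*
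$$\int_\Omega^*N_\delta(E_\delta(\omega))\,d\omega\le C_1\delta^{-k/2-\eta},\qquad \int_\Omega^*N_\delta(E_{\delta^2}(\omega))\,d\omega\le C_1\delta^{-(m-1)-\eta}.$$

*Proof.* In this proof constants may depend on $\ell,m,M,\eta$. Let $\mathcal F_i$ consist of the functions
$$q\mapsto\sup\{-q\cdot z:z\in U_i(x),\ |z|\le M\}\qquad(q\in H),$$
for those $x$ for which the set is nonempty. This is a chain. If $p\in E_\varepsilon(\omega)$, there are $f_i\in\mathcal F_i$ with
$$f_i(p)+p\cdot\omega_i\le\varepsilon\ \text{ for all }i,\qquad \sum_if_i(q)+q\cdot r\ge0\ \text{ for all }q\in H. \tag{2}$$
Taking $q=p$ shows that $|f_i(p)+p\cdot\omega_i|\le m\varepsilon$.

Apply the Covering Principle, and suppose first that $\varepsilon=R^{-N}$. For a cell, put $K=\bigcap K^i$. By (1), $K\subset2\sqrt\varepsilon B$. Consequently
$$\sum_{\text{cells}}\frac1{\operatorname{vol}K}\le C\varepsilon^{-k-m-\eta},\qquad \#\{\text{cells}\}\le C\varepsilon^{-k/2-m-\eta}. \tag{3}$$

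Fix a cell, the affine functions $a_i$ given by Lemma 1, and the price $p^*$ of one member. Suppose that some member $(p,f_1,\dots,f_m)$ satisfies (2) for an $\omega\in\Omega$. Then $p\in p^*+K/8$, and $|f_i-a_i|\le6\varepsilon$ on $p+K/8$. Since $f_i$ is $M$-Lipschitz, we obtain
$$|a_i(p)+p\cdot\omega_i|\le C\varepsilon,\qquad |a_i(p^*)+p^*\cdot\omega_i|\le C\sqrt\varepsilon. \tag{4}$$

The affine function $q\mapsto\sum a_i(q)+q\cdot r$ is at least $-C\varepsilon$ on $p+K/8$ and at most $C\varepsilon$ at $p$. Its slope therefore lies in $C\varepsilon K^\circ$, and its value at $p^*$ is $O(\varepsilon)$. Hence $r$ lies in a set, depending only on the cell, of volume at most
$$C\varepsilon^{k+1}/\operatorname{vol}K. \tag{5}$$
We use $(\omega_1,\dots,\omega_{m-1},r)$ as coordinates for $\omega$ and count in two ways.

*First count.* By (5) and the first part of (4), the pairs $(p,\omega)$ arising from the cell lie in a Borel set of measure at most
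$$C\operatorname{vol}K\cdot\varepsilon^{m-1}\cdot\varepsilon^{k+1}/\operatorname{vol}K=C\varepsilon^{k+m}.$$
With (3) this gives
$$\int_\Omega^*\operatorname{vol}^*E_\varepsilon(\omega)\,d\omega\le C\varepsilon^{k/2-\eta},$$
where $\operatorname{vol}^*$ is outer volume. Since $E_\varepsilon$ increases with $\varepsilon$, the estimate extends to all $\varepsilon>0$.

Take a maximal $\delta$-separated subset of $E_\delta(\omega)$. The balls of radius $\delta/3$ about its points meet $\Delta$ in disjoint sets of volume at least $c\delta^k$. These sets lie in $E_{(1+2M)\delta}(\omega)$. The first inequality follows.

*Second count.* By (5) and the second part of (4), the endowments arising from the cell lie in a Borel set of measure at most $C\varepsilon^{(m-1)/2+k+1}/\operatorname{vol}K$. By (3), these measures sum to at most $C\varepsilon^{-(m-1)/2-\eta}$.

Choose $N$ with $\varepsilon/R<\delta^2\le\varepsilon$. The prices of one cell are then covered by $C$ balls of radius $\delta$. The second inequality follows after $\eta$ is halved. ∎

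*Proof of Theorem 1(a).* Theorem 2 gives $\int_\Omega^*N_\delta(E_0(\omega))\,d\omega\le C_1\delta^{-d-\eta}$. Apply Markov's inequality and the Borel–Cantelli lemma along dyadic $\delta$. For almost every $\omega\in\Omega$, we get $N_\delta(E_0(\omega))\le\delta^{-d-2\eta}$ for all small dyadic $\delta$. Letting $\eta\to0$, we see that $E_0(\omega)$ has upper box dimension at most $d$.

The union of these sets over integer $M$ contains $E(\omega)$, which gives the Hausdorff bound. If there are no firms and $X_i\subset\mathbb R^\ell_+$, then $0\le z_i\le r$ at every equilibrium, so a single $M$ suffices. ∎

## 4. Refinement and Staggering

We prove the Covering Principle by passing from one level to the next. The first lemma says that one chain is cheaper to refine when only prices near a subspace are in question. Volume in dimension $0$ is taken to be $1$.

**Lemma 2.** *Let $X$ be coherent at level $n$ with frame $(q,K)$. Let $p^*$ be the price of a member, and let $V$ be a subspace of dimension $j$. Suppose all prices in $X$ lie in $p^*+V+R^{-2}K$. Then $X$ is a finite union of sets coherent at level $n+1$, with frames $(q_\alpha,K_\alpha)$, such that*
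$$\sum_\alpha\frac{\operatorname{vol}_j(K\cap V)}{\operatorname{vol}_j(K_\alpha\cap V)}\le CR^{j+1}(\log R)^2 .$$

*Proof.* **Normalization.** Subtract the affine function of Lemma 1, multiply by $R^n$, and change coordinates so that $p^*=0$ and $B\subset K\subset\sqrt kB$. The rule producing $K_{n+1}$ from $K_n$ is preserved, with height $h=1/R$.

The functions are now bounded by $6$ on $q+K/4$. They are therefore $L$-Lipschitz on $q+K/8$, with $L\le C$. Replace each $f$ by
$$x\mapsto\inf\{f(y)+L|x-y|:y\in q+K/8\}.$$
This preserves convexity, the order, and the values on $q+K/8$. For large $R$ it therefore preserves $K_{n+1}(p,f)$.

For a member $(p,f)$, let $\bar p$ be the orthogonal projection of $p$ on $V$, so that $|p-\bar p|\le\sqrt k\,h^2$. Put
$$F=f+|\cdot|^2,\qquad S=S(\bar p,F,h).$$
The quantity $DF(\bar p,v)$ differs from $Df(p,v)+2|v|^2$ by at most $h$. Hence $S$ is comparable with $K_{n+1}(p,f)$. Also $chB\subset S\subset\sqrt hB$.

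**Centered sections.** There is an affine function $b$ on $V$, with $b(\bar p)=F(\bar p)+h$, such that
$$Z=\{x\in V:F(x)\le b(x)\}$$
has centroid $\bar p$. To find it, minimize $\int_V(b-F)_+$ over the slope of $b$. The integral is finite, tends to infinity with the slope, and has gradient $\int_Z(x-\bar p)\,dx$.

Put $T=(Z-\bar p)\cap(\bar p-Z)$. Minkowski's centroid inequality $\bar p-Z\subset j(Z-\bar p)$ gives the first of the following relations:
$$\bar p+T\subset Z\subset\bar p+kT,\qquad T\subset2S,\qquad 0\le b-F\le(k+1)h\ \text{ on }Z. \tag{6}$$
The second holds because $DF(\bar p,v)\le2h$ on $T$. The third holds because $b-F$ is concave, equals $h$ at $\bar p$, and is nonnegative at $\bar p-(x-\bar p)/k$ for each $x\in Z$.

In particular $Z\subset\bar p+2k\sqrt hB$. The slope of $b$ is thus at most $C$, since otherwise $Z$ would contain a point at distance $1$ from $\bar p$. It follows that $T\supset ch(B\cap V)$.

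Divide the members into $C(\log R)^2$ groups, in each of which $\operatorname{vol}_jT$ and $\operatorname{vol}_kS$ vary by a factor of at most $2$. Fix a group, and let $\tau$ be one of its values of $\operatorname{vol}_jT$.

**Leaders.** For a member, let $\Gamma$ be the set of affine functions $b_0$ on $V$ such that
$$b-3h/4\le b_0\le b-h/4\quad\text{on }\bar p+kT.$$
Use the slope and the value at $0$ as coordinates. Then $\Gamma$ lies in a ball of radius $C$ about the origin of $\mathbb R^{j+1}$. Its volume is at least $ch^{j+1}\operatorname{vol}_jT^\circ\ge ch^{j+1}/\tau$.

Choose a maximal family of members of the group whose sets $\Gamma$ are disjoint, and call them *leaders*. There are at most $C\tau R^{j+1}$ of them. Assign each member to a leader whose set $\Gamma$ meets its own.

For $b_0\in\Gamma$, the convex set $Z_0=\{x\in V:F(x)\le b_0(x)\}$ satisfies
$$\bar p+T/4\subset Z_0\subset Z. \tag{7}$$
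Indeed, $b-F\ge3h/4$ on $\bar p+T/4$ by concavity, while $F=b>b_0$ on the boundary of $Z$.

A member and its leader share some $b_0$. Because their functions are ordered, their two sets $Z_0$ are nested. Mark the leader's data with a hat. By (6), (7) and the volume test, $T$ is comparable with $\hat T$, and $\bar p$ differs from the leader's projected price by an element of $C\hat T$.

On $\bar p+T$ we have $|F-b_0|\le Ch$ by (6). We also have $|b_0-\hat b|\le Ch$ there, because $b_0-\hat b$ is affine and $b_0\in\hat\Gamma$. Thus
$$|F-\hat b|\le Ch\quad\text{on }\bar p+T. \tag{8}$$

**Coherence.** Split the members assigned to one leader into $C$ classes, so that any two members of a class satisfy $\bar p'-\bar p\in(T\cap T')/2$. By (8), they satisfy $|F(\bar p')-F'(\bar p')|\le Ch$.

Suppose $F\le F'$. Since $\bar p\pm v/2$ is the midpoint of $\bar p'\pm v$ and $2\bar p-\bar p'$, we have
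$$DF(\bar p,v/2)\le\tfrac12DF'(\bar p',v)+(F'-F)(\bar p')+DF(\bar p,\bar p-\bar p').$$
For $v\in S'$ the right side is at most $Ch$. So $S'\subset CS$, and the volume test shows that $S$ and $S'$ are comparable.

Within a class, then, the bodies $K_{n+1}(p,f)$ are mutually comparable, the prices differ by elements of $CK_{n+1}(p,f)$, and $|f(p')-f'(p')|\le Ch$. Split the class into $C$ parts, in each of which the price $q_\alpha$ and body $K_\alpha$ of one member meet the first two conditions for a frame. Split each part into $C$ further parts according to the value $f(q_\alpha)$. The resulting sets are coherent at level $n+1$.

Finally, $K_\alpha\cap V\supset cT$, so each term of the sum in the lemma is at most $C/\tau$. Each group therefore contributes at most $CR^{j+1}$. ∎

By (1), the new frames satisfy
$$K/(4R)\subset K_\alpha\subset4R^{-1/2}K. \tag{9}$$
Lemma 2 always applies with $V=\mathbb R^k$, and by (9) it then produces at most $R^C$ sets. To do better we need subspaces for the $m$ chains whose dimensions add up to $k$.

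For each tuple $(p,f_1,\dots,f_m)$, fix positive definite quadratic forms $A_i(n)$ with
$$\{A_i(n)\le1\}\subset K_n(p,f_i)\subset\{A_i(n)\le k\}.$$
By (1), $A_i(n+1)\ge(R/k)A_i(n)\ge\sqrt R\,A_i(n)$.

Given a level $(n_1,\dots,n_m)$, write $A_i=A_i(n_i)$ and $A=\sum A_i$. Call the level *tied* for the tuple if, for some $i$, an eigenvalue of $A_i$ relative to $A-A_i$ lies in $[R^{-6},R^6]$.

**Lemma 3.** *For every tuple and all positive integers $N$ and $W$, there is an offset $o\in\{0,\dots,W-1\}^m$ such that $o+(n,\dots,n)$ is tied for at most $25kmN/W$ of the values $n=0,\dots,N-1$.*

*Proof.* Fix all coordinates of the level except $n_i$. Increasing $n_i$ by one multiplies each of the $k$ ordered eigenvalues of $A_i$ relative to $A-A_i$ by at least $\sqrt R$. Each therefore lies in $[R^{-6},R^6]$ for at most $25$ values of $n_i$. So a cube of $W^m$ levels contains at most $25kmW^{m-1}$ tied ones. Sum over $n$ and average over $o$. ∎

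**Lemma 4.** *A cell of level $(n_1,\dots,n_m)$ and weight $w$ is a finite union of cells of level $(n_1+1,\dots,n_m+1)$ with total weight at most $R^Cw$. If the level is untied for some member, the total weight can be made at most $CR^{k+m}(\log R)^{2m}w$.*

*Proof.* For the first statement, apply Lemma 2 to each chain with $V=\mathbb R^k$, and take the common refinement. There are at most $R^C$ new cells, and by (9) each has weight at most $(4R)^kw$.

For the second, use the forms of a member for which the level is untied, and let $p^*$ be its price. Then $K^i$ is comparable with the unit ball of $A_i$, and $K=\bigcap K^i$ is comparable with that of $A$.

Let $V_i$ be spanned by the eigenvectors of $A_i$ relative to $A-A_i$ with eigenvalue above $R^6$, and let $j_i=\dim V_i$. Each eigenvalue of $A_i$ relative to $A$ is within $R^{-6}$ of $0$ or of $1$, and exactly $j_i$ are near $1$. The sum of these eigenvalues over all $i$ is $k$. Therefore
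$$j_1+\dots+j_m=k.$$

Expansion in the eigenvectors gives two further facts.

(i) Every $v$ has a decomposition $v=v'+v''$ with $v'\in V_i$ and $A_i(v'')\le R^{-6}A(v)$.

(ii) On $V_i$ we have $A-A_i\le R^{-6}A_i$.

All prices of the cell lie in $p^*+K/8$. By (i) they lie in $p^*+V_i+R^{-2}K^i$. Apply Lemma 2 to chain $i$ with the subspace $V_i$, and take the common refinement.

Let a new cell have bodies $\tilde K^i$, and put $P_i=\tilde K^i\cap V_i$. For $i'\ne i$, (ii) and (9) give $P_i\subset CR^{-3}K^{i'}\subset\tilde K^{i'}$. Hence
$$(P_1+\dots+P_m)/m\subset\textstyle\bigcap_i\tilde K^i.$$

Now measure lengths and volumes by $A$. For unit vectors $v\in V_i$ and $v'\in V_{i'}$ with $i'\neq i$, the Cauchy–Schwarz inequality and (ii) give
$$|A(v,v')|\le A_i(v')^{1/2}+(A-A_i)(v)^{1/2}\le2R^{-3}.$$
So the $V_i$ are nearly orthogonal and span $\mathbb R^k$. It follows that $\operatorname{vol}(\sum P_i)\ge c\prod\operatorname{vol}_{j_i}P_i$. Since $\operatorname{vol}K\le C$ and $\operatorname{vol}_{j_i}(K^i\cap V_i)\ge c$, we get
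$$\frac{\operatorname{vol}K}{\operatorname{vol}\bigcap_i\tilde K^i}\le C\prod_i\frac{\operatorname{vol}_{j_i}(K^i\cap V_i)}{\operatorname{vol}_{j_i}(\tilde K^i\cap V_i)}.$$
These ratios do not depend on the choice of Euclidean structure. The left side is the new weight divided by $w$. By Lemma 2, its sum over the new cells is at most
$$C\prod_iR^{j_i+1}(\log R)^2=CR^{k+m}(\log R)^{2m}.\qquad∎$$

*Proof of the Covering Principle.* Classify the tuples by an offset $o$ from Lemma 3 and by the set of $n<N$ for which $o+(n,\dots,n)$ is tied. There are at most $W^m2^N$ classes.

At level $0$, each $B\times\mathcal F_i$ splits into coherent sets whose number is bounded in terms of $k$ and $M$. Use Lemma 2 at most $W$ times on each chain. This covers a class by cells of level $o$, with total weight bounded in terms of $k,m,M,R,W$. Intersect these cells with the class, and apply Lemma 4 $N$ times.

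The total weight over all classes is at most
$$C_0\left[\,2CR^{k+m}(\log R)^{2m}R^{C/W}\right]^N,$$
where $C_0$ depends only on $k,m,M,R,W$. Choose $W$ with $C/W\le\eta/2$. Then choose $R$ with $2C(\log R)^{2m}\le R^{\eta/2}$. ∎

## 5. Sharpness and Stability

Here we prove Theorem 1(b), using series of Weierstrass type.

**The economy.** Put $s=2d=\min\{\ell-1,2(m-1)\}$ and $j=\lceil s/2\rceil\le m-1$. Good $\ell$ is called money, and consumers $1,\dots,j$ are called *specialists*. Goods $1,\dots,s$ are divided among the specialists. Each has a *first* and a *second* good, except that the last has only a first good when $s$ is odd. The utility of every other consumer is the amount of money consumed.

For $n\ge n_0$, where $n_0$ is a sufficiently large integer, put
$$\lambda_n=2^{n^2},\qquad\alpha_n=\frac1{n^2\lambda_n},\qquad\rho_n=\frac{\alpha_n}{10\lambda_{n-1}}.$$
Let $(\alpha_{gn},\nu_{gn})$ be $(\alpha_n,\lambda_n^2)$ if $g$ is a first good, and $(\alpha_n/10,\,2\pi/\rho_n)$ if $g$ is a second good. In both cases $\nu_{gn}\le\lambda_n^2$. Define
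$$\psi_g(x,u)=\sum_{n\ge n_0}\frac{\alpha_{gn}}{\lambda_n}\sin(\lambda_nx+\nu_{gn}u).$$
The series for $\psi_g$, $\partial_x\psi_g$, $\partial_x^2\psi_g$ and $\partial_u\psi_g$ are all dominated by $\sum_{n\ge n_0}n^{-2}$.

Fix a smooth compactly supported function $\chi$ equal to $1$ on $[1,2]$. For specialist $i$, whose set of goods is $I_i$, put
$$G_i(x,u)=u+\sum_{g\in I_i}\bigl(e^{-x_g}+\chi(x_g)\psi_g(x_g,u)\bigr).$$
For large $n_0$ this function is $C^1$, is convex and nonincreasing in $x$, and satisfies $1/2\le\partial_uG_i\le3/2$.

The utility of a bundle $x$ is defined as the solution $u$ of $G_i(x,u)=x_\ell$. It is $C^1$, nondecreasing, and strictly increasing in money. Its upper contour sets $\{x:G_i(x,u)\le x_\ell\}$ are convex.

Fix any strictly positive $\omega$ such that $1<r_g<2$ for $g\le s$, and such that each specialist owns more than $5$ units of money and less than $1/10$ in total of the other goods. These endowments form a nonempty open set.

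**The equations.** Given $u\in\mathbb R^j$, assign to good $g\in I_i$ the price
$$P_g=-\partial_{x_g}G_i(r,u_i)=e^{-r_g}-\sum_n\alpha_{gn}\cos(\lambda_nr_g+\nu_{gn}u_i)\in(0,1).$$
Give money the price $1$ and any remaining goods the price $0$. Put
$$\Phi_i(u)=G_i(r,u_i)+\sum_{g\in I_i}r_gP_g-\sum_{g\le s}\omega_{ig}P_g-\omega_{i\ell}.$$

If $\Phi(u)=0$, these prices form an equilibrium. Specialist $i$ buys the whole supply of the goods in $I_i$ and keeps $G_i(r,u_i)>0$ units of money. This exhausts the budget, and it is optimal because $G_i$ is convex in $x$. The other consumers buy only money, and adding the budgets shows that the money market clears.

Normalizing the prices is a bi-Lipschitz operation here. It therefore suffices to bound below the dimension of the set of vectors $P$ that arise from zeros of $\Phi$.

**A tree of zeros.** Let $\Phi^n$ be obtained by omitting all terms of index above $n$. Each $\Phi_i^{n_0-1}$ equals $u_i$ plus a constant, so $\Phi^{n_0-1}$ has a zero. This is the root of the tree.

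Suppose that $u^*$ is a zero of $\Phi^{n-1}$. In the maximum norm, $\Phi^{n-1}$ has Lipschitz constant at most $2+5\sum_{n_0\le t<n}\lambda_t/t^2\le\lambda_{n-1}$. Thus $|\Phi_i^{n-1}|\le\alpha_n/10$ on the box $u^*+[0,\rho_n]^j$. If $g$ is the first good of $i$, then on this box
$$\bigl|\Phi^n_i(u)+r_g\alpha_n\cos(\lambda_nr_g+\lambda_n^2u_i)\bigr|\le\frac{\alpha_n}{10}+\frac{2\alpha_n}{\lambda_n}+\frac{\alpha_n}5+\frac{\alpha_n}{10}\le\frac{\alpha_n}2. \tag{10}$$
The four terms come from $\Phi_i^{n-1}$, from $G_i$, from the second good, and from the endowment.

Choose an interval $J_i\subset[u_i^*,u_i^*+\rho_n]$ of length $\rho_n/3$. If $i$ has a second good $g'$, choose it so that $|\sin(\lambda_nr_{g'}+\nu_{g'n}u_i)|\ge1/2$ on $J_i$. This is possible because that sine has period $\rho_n$.

We have $\rho_n\lambda_n^2=4^n/(20n^2)$. Hence the middle half of $J_i$ contains $b_n=\lfloor4^n/n^3\rfloor$ intervals, separated by at least $\pi\lambda_n^{-2}$, at whose two ends the cosine in (10) equals $1$ and $-1$.

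By (10) and the Poincaré–Miranda theorem, each of the $b_n^j$ products of these intervals contains a zero of $\Phi^n$. Select one in each product. These are the children of $u^*$.

Every branch of the tree converges to a zero of $\Phi$. The limit lies within $\sum_{t>n}\rho_t\le\lambda_n^{-2}$ of the branch's point at stage $n$.

**Separation.** Suppose two branches pass through $u^*$ and use different intervals for specialist $i$ at stage $n$. Their limits satisfy $u_i,u_i'\in J_i$ and $|u_i-u_i'|\ge\lambda_n^{-2}$. From $\Phi_i(u)=\Phi_i(u')=0$ and $\partial_uG_i\ge1/2$, we get
$$|P-P'|_\infty\ge\lambda_n^{-2}/10. \tag{11}$$

If $i$ has a second good $g'$, more is true. On $J_i$, the part of $P_{g'}$ with indices at most $n$ has a derivative of absolute value at least
$$\pi\lambda_{n-1}-2\pi\sum_{n_0\le t<n}\lambda_{t-1}\ge\lambda_{n-1}.$$
The remaining terms vary by at most $1/\lambda_{n+1}$. Since $\lambda_{n-1}\lambda_n^{-2}=4/\lambda_{n+1}$, we obtain
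$$|P-P'|_\infty\ge3/\lambda_{n+1}. \tag{12}$$

**Dimension.** Choose a branch at random, taking children uniformly. Let $Q$ be a Borel set of price vectors of diameter $\delta$. Suppose that $\delta$ is smaller than the right side of (12), or of (11) if $i$ has only one good. Then all branches through a given node of stage $n-1$ that end in $Q$ use the same interval for $i$ at stage $n$.

We have $\prod_{n_0\le t\le n}b_t=\lambda_n^{1+o(1)}$ and $\lambda_{n+1}=\lambda_n^{1+o(1)}$. So each specialist with two goods contributes a factor $\delta^{1-o(1)}$ to the probability of ending in $Q$, and a specialist with one good contributes $\delta^{1/2-o(1)}$. The probability is therefore at most $\delta^{s/2-o(1)}$.

By the mass distribution principle, $E(\omega)$ has Hausdorff dimension at least $s/2=d$. ∎

## 6. Vector Labels and Remarks

Consider an exchange economy as in Section 1 whose upper contour sets are convex. Take a triangulation of $\Delta$ with mesh at most $\delta\le1$, in which every $k$-simplex has volume at least $\gamma\delta^k$.

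Following the vector labeling of [9], call a $k$-simplex *completely labeled* if there are demanded bundles $x_i^q$, of norm at most $M$, at each of its vertices $q$, such that zero is a convex combination of the excess demands $\sum_i(x_i^q-\omega_i)$.

**Corollary.** *Under these assumptions, for every $\eta>0$, the upper integral over $\Omega$ of the number of completely labeled simplexes is at most $C\delta^{-k/2-\eta}$, where $C$ depends only on $\ell,m,M,\gamma,\eta$.*

*Proof.* For each $i$, let $x_i$ be the least preferred of the bundles $x_i^q$. Let $z_i$ be the combination of these bundles with the given convex weights. Then $z_i\in U_i(x_i)$, $|z_i|\le M$ and $\sum z_i=r$.

At the vertex $q$ where $x_i$ is demanded, $q\cdot z\ge q\cdot\omega_i$ for all $z\in U_i(x_i)$. Hence the whole simplex lies in $E_{2M\delta}(\omega)$. A ball of radius $2M\delta$ meets a bounded number of simplexes, so Theorem 2 gives the result when $2M\delta\le1$. For larger $\delta$ the total number of simplexes is bounded. ∎

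The triangulation has on the order of $\delta^{-k}$ simplexes. Up to the factor $\delta^{-\eta}$, the mean number that are completely labeled is thus at most the square root of the total, uniformly in the preferences.

With two goods, Theorem 1(a) shows that almost no endowment admits an interval of equilibrium prices. With two consumers, the typical equilibrium set has dimension at most one, however many goods there are.

Three limitations should be noted. "Almost every" refers to all $\ell m$ endowment coordinates, so total resources must be allowed to vary. The utilities of Section 5 need not be strictly quasi-concave or strictly increasing in every good. Finally, we do not know whether $\eta$ can be removed from Theorem 2.
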